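\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{lm}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}

\title{\LARGE \bf
A Short Proof of the Yin--Smith Error Bound for Kernel-Based System Identification
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yin and Smith established probabilistic error bounds for kernel-based impulse response estimates whose hyperparameters are fitted to the data. Their proof uses the reproducing kernel Hilbert space of the posterior kernel and, for tuned/correlated kernels, an induction on determinants. In this work, both are removed. The bound for general kernels follows from splitting the mean square error of a linear estimator into a bias term and a noise term. The closed form for tuned/correlated kernels follows from the same identity, one elementary integral, and the inequality $z\leq e^{z-1}$. The original constants are recovered, except for tuned/correlated kernels with all decay factors below $1/e$, where the original closed form is shown to fail and is corrected.
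\end{abstract}

\section{Introduction}

Kernel-based system identification treats the impulse response of a linear system as a Gaussian vector whose covariance encodes stability \cite{PD10,COL12}. For a known covariance, the posterior distribution supplies both an estimate and its error bars. However, the covariance depends on hyperparameters that are fitted to the same data, and the error bars do not account for this fit.

For stationary kernels, Capone, Lederer, and Hirche \cite{CLH22} address the problem by taking the worst case over a credible set of hyperparameters. A multi-task version is given in \cite{LHE23}. Yin and Smith \cite{YS23} carry the approach over to system identification. Their main result, \cite[Theorem~1]{YS23}, bounds the error in each impulse response coefficient by a multiple of its worst-case posterior standard deviation. The proof has two technical parts. The posterior mean is bounded in a reproducing kernel Hilbert space (RKHS) built from the posterior kernel. Tuned/correlated kernels with different decay factors are compared through a determinant formula proved by induction. We know of no other proof of this theorem.

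In this work, both parts are replaced by arguments of a few lines. The outer scheme, which conditions on hyperparameters in the credible set and bounds two posterior means separately, is that of \cite{CLH22,YS23}. The tools have precedents as well. Writing the posterior variance as a minimal mean square error is classical in kriging \cite{Stein99}, and its bias--noise split is used to bound estimator weights in \cite[Proposition~1]{Vakili21}. Our integral is a continuous form of the independent-increment representation of the tuned/correlated kernel \cite{Carli14,Chen15}. The contribution is to show that these tools give the whole theorem, including its exponent $\gamma$. Only Gaussian conditioning and the mean square optimality of the conditional mean are taken as known.

\textit{Notation.} For symmetric matrices, $A\preccurlyeq B$ means that $B-A$ is positive semidefinite. We write $\norm{x}_P^2=x^\top Px$ for $P\succcurlyeq 0$, and $F_\mathcal{N}$ for the standard Gaussian distribution function. All references to the contents of \cite{YS23} are to the arXiv version.

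\section{The Kernel-Based Identification Model}

\subsection{Problem Statement}

The outputs $\mathbf{y}\in\mathbb{R}^N$ of a system with finite impulse response $\mathbf{g}\in\mathbb{R}^n$ satisfy
\begin{equation}
\mathbf{y}=\Phi\mathbf{g}+\mathbf{v},\qquad \mathbf{v}\sim\mathcal{N}(\mathbf{0},\sigma^2\mathbb{I}),
\end{equation}
where $\sigma>0$ and the input matrix $\Phi$ is known and has full column rank. The matrix $S=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top$ is the orthogonal projector onto the range of $\Phi$, so $\norm{\mathbf{y}}_S=\norm{S\mathbf{y}}_2$. Indices run over $1,\dots,n$, as in the appendix of \cite{YS23}.

\subsection{The Kernel-Based Estimator}

Let $\mathbf{g}\sim\mathcal{N}(\mathbf{0},K)$ be independent of $\mathbf{v}$, with $K\succcurlyeq0$. Gaussian conditioning gives $\mathbf{g}|\mathbf{y}\sim\mathcal{N}(\hat{\mathbf{g}},\Sigma)$, where
\begin{equation}
\Sigma=\sigma^2\big(K\Phi^\top\Phi+\sigma^2\mathbb{I}\big)^{-1}K,\quad
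\hat{\mathbf{g}}=\sigma^{-2}\Sigma\Phi^\top\mathbf{y}.
\label{eqn:post}
\end{equation}
For invertible $K$, this is the usual estimate $\hat{\mathbf{g}}=(\Phi^\top\Phi+\sigma^2K^{-1})^{-1}\Phi^\top\mathbf{y}$.

\subsection{Kernels and Hyperparameters}

The kernel $K(\eta)$ depends on $\eta=(c,\lambda)$, with $c\geq0$ and $0\leq\lambda\leq1$. The corresponding quantities in \eqref{eqn:post} are written $\Sigma(\eta)$ and $\hat{\mathbf{g}}(\eta)$. The kernel family is arbitrary, but two families will admit closed-form bounds:
\begin{enumerate}
\item diagonal (DI): $K(\eta)=c\,\mathrm{diag}(\lambda,\dots,\lambda^n)$,
\item tuned/correlated (TC): $K_{i,j}(\eta)=c\lambda^{\max(i,j)}$.
\end{enumerate}

The true value $\eta_0$ has a hyperprior, and the model above holds given $\eta_0$ with $K=K(\eta_0)$. Let $\hat\eta$ be an estimate computed from the data, such as a maximizer of the marginal likelihood. Following \cite{YS23}, a rectangle $\mathbb{B}=[c_1,c_2]\times[\lambda_1,\lambda_2]$ is chosen from the data such that
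\begin{equation}
\hat\eta\in\mathbb{B},\qquad \mathbb{P}(\eta_0\in\mathbb{B}\,|\,\mathbf{y})\geq1-\delta'.
\label{eqn:box}
\end{equation}

\section{Error Bounds from Mean Square Errors}

\subsection{Bias and Noise in the Posterior Variance}

Two properties of \eqref{eqn:post} are needed, and one identity gives both.

\begin{lm}
(a) $|\hat g_l|\leq\sqrt{\Sigma_{l,l}}\,\norm{\mathbf{y}}_S/\sigma$ for all $l$ and $\mathbf{y}$.
(b) If $K\preccurlyeq K'$, the corresponding posterior covariances satisfy $\Sigma\preccurlyeq\Sigma'$.
\label{lm:mse}
\end{lm}
\begin{proof}
Fix $x\in\mathbb{R}^n$. A linear estimator $a^\top\mathbf{y}$ of $x^\top\mathbf{g}$ has error $(\Phi^\top a-x)^\top\mathbf{g}+a^\top\mathbf{v}$, a sum of independent zero-mean terms. The posterior mean has the least mean square error, namely $x^\top\Sigma x$, and by \eqref{eqn:post} it is linear with weights $a_\star=\sigma^{-2}\Phi\Sigma x$. Hence
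\begin{equation}
x^\top\Sigma x=\min_{a\in\mathbb{R}^N}\Big\{\big\lVert\Phi^\top a-x\big\rVert_K^2+\sigma^2\norm{a}_2^2\Big\},
\label{eqn:mse}
\end{equation}
with the minimum attained at $a_\star$. The right-hand side is non-decreasing in $K$, which is (b). Dropping the first term gives $\norm{a_\star}_2\leq\norm{x}_\Sigma/\sigma$. Since $a_\star$ is in the range of $\Phi$,
\begin{equation*}
|x^\top\hat{\mathbf{g}}|=|a_\star^\top S\mathbf{y}|\leq\norm{x}_\Sigma\norm{\mathbf{y}}_S/\sigma.
\end{equation*}
Taking $x$ to be the $l$-th unit vector gives (a).
\end{proof}

\subsection{Worst-Case Variances over the Credible Set}

The error bound is stated in terms of any $\sigma_l\geq0$ with
\begin{equation}
\Sigma_{l,l}(\eta)\leq\sigma_l^2\quad\text{for all }\eta\in\mathbb{B}.
\label{eqn:sigl}
\end{equation}
For general kernels, \cite[(17)]{YS23} takes $\sigma_l^2=\max_{\eta\in\mathbb{B}}\Sigma_{l,l}(\eta)$, so \eqref{eqn:sigl} holds by definition. For DI and TC kernels, the maximization is avoided by the next lemma.

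\begin{lm}
For DI kernels, let $\rho=1$. For TC kernels with $0<\lambda_1\leq\lambda_2<1$, let
\begin{equation}
\rho=\max\big\{1,(\lambda_2/\lambda_1)^\gamma\big\},\quad\gamma=-1/\ln\lambda_2-1.
\label{eqn:rho}
\end{equation}
Then $K(\eta)\preccurlyeq\rho K(c_2,\lambda_2)$ for all $\eta\in\mathbb{B}$.
\label{lm:tc}
\end{lm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Let $\bar\Sigma$ be the posterior covariance for the kernel $\rho K(c_2,\lambda_2)$. By Lemmas~\ref{lm:mse}(b) and~\ref{lm:tc},
\begin{equation}
\Sigma(\eta)\preccurlyeq\bar\Sigma\quad\text{for all }\eta\in\mathbb{B},
\label{eqn:unif}
\end{equation}
so $\sigma_l^2=\bar\Sigma_{l,l}$ satisfies \eqref{eqn:sigl}. This is exactly the closed form \cite[(15)--(16)]{YS23} for DI kernels, and for TC kernels with $\gamma\geq0$, i.e., $\lambda_2\geq1/e$. The case $\gamma<0$ is discussed in Section~\ref{sec:pit}. In the limit $\rho=\infty$, the closed form becomes $\bar\Sigma=\sigma^2(\Phi^\top\Phi)^{-1}$, and \eqref{eqn:unif} follows by putting $a=\Phi(\Phi^\top\Phi)^{-1}x$ in \eqref{eqn:mse}.

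\subsection{Element-Wise Error Bounds}

The theorem of Yin and Smith now follows for both choices of $\sigma_l$.

\begin{thm}
Assume \eqref{eqn:box} and \eqref{eqn:sigl}. Let $0<\delta<1$ and $F_\mathcal{N}(\mu_\delta)\geq1-\delta/2$. Then
\begin{equation}
\mathbb{P}\big(|\hat g_l(\hat\eta)-g_l|\leq\bar\mu\sigma_l\,\big|\,\mathbf{y}\big)\geq(1-\delta)(1-\delta'),
\label{eqn:main}
\end{equation}
where $\bar\mu=\mu_\delta+\frac{2}{\sigma}\norm{\mathbf{y}}_S$.
\label{thm:main}
\end{thm}
\begin{proof}
Put $r=\sigma_l\norm{\mathbf{y}}_S/\sigma$. By Lemma~\ref{lm:mse}(a), $|\hat g_l(\eta)|\leq r$ for every $\eta\in\mathbb{B}$, including $\hat\eta$. Given $\mathbf{y}$ and $\eta_0=\eta\in\mathbb{B}$, the coefficient $g_l$ is therefore Gaussian with mean in $[-r,r]$ and standard deviation at most $\sigma_l$. Thus $|g_l|\leq r+\mu_\delta\sigma_l$ with conditional probability at least $1-\delta$. Integrating over $\mathbb{B}$ against the posterior of $\eta_0$ gives
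\begin{equation*}
\mathbb{P}\big(|g_l|\leq r+\mu_\delta\sigma_l\,\big|\,\mathbf{y}\big)\geq(1-\delta)(1-\delta').
\end{equation*}
On this event, $|\hat g_l(\hat\eta)-g_l|\leq2r+\mu_\delta\sigma_l=\bar\mu\sigma_l$.
\end{proof}

Since $\mathbf{y}$ and $l$ are fixed throughout, $\mathbb{B}$ may depend on both, as in \cite[Section~III-D]{YS23}. For a proper hyperprior and fixed $\delta,\delta'$, averaging over $\mathbf{y}$ gives \eqref{eqn:main} without the conditioning.

\begin{rmk}
For DI and TC kernels, \cite[Remark~1]{YS23} replaces $S$ by $\bar S=\sigma^{-2}\Phi\bar\Sigma\Phi^\top$. This refinement holds even without the factor 2. For $\eta\in\mathbb{B}$, let $D=\Sigma(\hat\eta)-\Sigma(\eta)$. By \eqref{eqn:unif}, $-\bar\Sigma\preccurlyeq D\preccurlyeq\bar\Sigma$, so $\bar\Sigma^{-1/2}D\bar\Sigma^{-1/2}$ has norm at most one and $|x^\top Db|\leq\norm{x}_{\bar\Sigma}\norm{b}_{\bar\Sigma}$. (If $\bar\Sigma$ is singular, add $\varepsilon\mathbb{I}$ and let $\varepsilon\downarrow0$.) With $b=\sigma^{-2}\Phi^\top\mathbf{y}$, this yields
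\begin{equation*}
|\hat g_l(\hat\eta)-\hat g_l(\eta)|\leq\sigma_l\norm{\mathbf{y}}_{\bar S}/\sigma.
\end{equation*}
Conditioning on $\eta_0$ as above proves \eqref{eqn:main} with $\bar\mu=\mu_\delta+\frac1\sigma\norm{\mathbf{y}}_{\bar S}$. The same two-sided comparison is applied to neighboring data sets in \cite{Mac26}.
\end{rmk}

\subsection{A Pitfall with Fast-Decaying TC Kernels}
\label{sec:pit}

In \cite[(15)]{YS23}, the factor $(\lambda_2/\lambda_1)^\gamma$ is used without the maximum in \eqref{eqn:rho}. When $\lambda_2<1/e$, the resulting statement can be false, so a correction is unavoidable.

To see this, take $N=n=1$, $\Phi=\sigma=1$, $\mathbf{y}=\sqrt2$, and a uniform hyperprior on $[0,4]\times[0,\frac14]$. The marginal likelihood is largest when $c\lambda=1$, so $\hat\eta=(4,\frac14)$ is a maximizer. Choose $\mathbb{B}=[0,4]\times[\lambda_1,\frac14]$, for which $K(c_2,\lambda_2)=1$ and $\gamma=1/\ln4-1<0$, and let $\lambda_1\downarrow0$. The posterior probability of $\mathbb{B}$ tends to one, so the claimed coverage tends to $1-\delta$. Without the maximum, however, $\sigma_1^2\leq(\lambda_2/\lambda_1)^\gamma\to0$, while $\bar\mu$ and $\hat g_1(\hat\eta)$ do not change. The posterior of $g_1$ has no atoms, so the actual coverage tends to zero.

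\section{Comparison with the Original Proof}

For general kernels, the complete argument consists of Lemma~\ref{lm:mse}(a) and the proof of Theorem~\ref{thm:main}. In \cite{YS23}, the inequality in Lemma~\ref{lm:mse}(a) is reached by extending the estimate to continuous time with the representer theorem, forming the posterior kernel, placing the estimate in its RKHS, and evaluating and bounding its norm there. Here it comes from dropping one non-negative term in \eqref{eqn:mse}. The same identity gives monotonicity in $K$, and it covers singular kernels, which occur at $c=0$ and for TC kernels at $\lambda=1$.

For TC kernels, \cite{YS23} uses a two-step induction with cofactor expansions, Sylvester's criterion, and the monotonicity of $s\mapsto\lambda_2^s-\lambda_1^s$ for $s\geq-1/\ln\lambda_2$. The factorization in \cite{Carli14,Chen15} could replace the first two steps, but a scalar comparison would still have to be proved. Here all three steps are replaced by \eqref{eqn:int} and \eqref{eqn:ratio}, which also show that $\gamma$ is just the cost of the inequality $z\leq e^{z-1}$. Omitting that inequality proves Lemma~\ref{lm:tc} with
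\begin{equation*}
\rho=\max_{\lambda_1\leq\lambda\leq\lambda_2}\frac{\lambda\ln\lambda}{\lambda_2\ln\lambda_2}.
\end{equation*}
For $[\lambda_1,\lambda_2]=[0.8,0.99]$, this is about $18$, whereas \eqref{eqn:rho} is about $1.3\times10^9$.

\section{Conclusions}

The error bound of Yin and Smith follows from the mean square error of a linear estimator and, for its TC closed form, from a pointwise comparison of two exponential densities. Neither function spaces nor determinants are needed. The argument also corrects the closed form for fast-decaying TC kernels and gives smaller constants for DI and TC kernels. Other kernels, including the second-order stable spline kernel, are covered through the maximization in \eqref{eqn:sigl}; closed forms for them are not addressed here.

\appendices

\section{Proof of Lemma~\ref{lm:tc}}

For DI kernels, $c\lambda^i\leq c_2\lambda_2^i$ for every $i$. For TC kernels, let $w_\lambda(t)=-\lambda^t\ln\lambda>0$. Since $\lambda^{\max(i,j)}=\int_{\max(i,j)}^\infty w_\lambda(t)\,\mathrm{d}t$, expanding the square shows that
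\begin{equation}
x^\top K(c,\lambda)\,x=c\int_1^\infty\Big(\sum_{i\leq t}x_i\Big)^2w_\lambda(t)\,\mathrm{d}t
\label{eqn:int}
\end{equation}
for all $x\in\mathbb{R}^n$. Let $\lambda_1\leq\lambda\leq\lambda_2$ and $z=\ln\lambda/\ln\lambda_2$, so that $e^{z-1}=(\lambda_2/\lambda)^{-1/\ln\lambda_2}$. For $t\geq1$,
\begin{equation}
\frac{w_\lambda(t)}{w_{\lambda_2}(t)}=z\Big(\frac{\lambda}{\lambda_2}\Big)^t\leq e^{z-1}\frac{\lambda}{\lambda_2}=\Big(\frac{\lambda_2}{\lambda}\Big)^\gamma\leq\rho.
\label{eqn:ratio}
\end{equation}
Inserting \eqref{eqn:ratio} and $c\leq c_2$ into \eqref{eqn:int} gives $K(c,\lambda)\preccurlyeq\rho K(c_2,\lambda_2)$. \hfill$\blacksquare$

\end{document}
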